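\documentclass[preprint,amsmath,amssymb,aps,prl]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\begin{document}
\title{Trapping, jamming and optimal periodic reorientation\\
for navigation with frozen cues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Theories of switching between egocentric motion and geocentric reorientation
usually take each compass reading to be exact or to have a new, independent
error. However, an error caused by the surroundings recurs whenever the agent
returns to the same place. We study a correlated random walker with uniform
turning noise $\theta^*$ that adopts the local cue every $n$ steps. The cues are
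frozen, independent in cells of side $\xi$, correct on average, and wrong by up
to an angle $\epsilon_d>\pi/2$. We prove that the walker is trapped forever if
$(n-1)\theta^*<2\epsilon_d-\pi$, and that this threshold is sharp. Above it, for
runs much longer than a cell and much shorter than the persistence length, we
locate a second threshold up to a constant factor, at
$n^{5/2}\theta^{*2}\log(n/\xi)\asymp\xi^{3/2}$. It separates jamming from nearly
full speed. For weak noise we find the optimal period and the leading loss of
speed, with its constant. If a reorientation costs $K$ steps and
$K+\xi\ll1/\theta^*$, the optimal period is of order $\sqrt{1+K+\xi}/\theta^*$.
Thus reorientation should be infrequent even when it is free.
\end{abstract}
\maketitle

An animal that steers by its own sense of turning eventually loses its bearing,
and needs an external reference to recover it \cite{cheung}. Many animals consult
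such a reference only from time to time, so that stretches of egocentric motion
alternate with geocentric corrections. The standard explanation is economy:
corrections improve the course, but each of them takes time. On this view, an
animal that could reorient for free would do so at every step.

Ball-rolling dung beetles, which pause to take a bearing from the top of the ball
\cite{baird}, led Peleg and Mahadevan \cite{pm} to make this explanation
quantitative. In their model the heading performs a random walk with increments
of size $\theta^*$ and is reset every $n$ steps. The best interval is
asymptotically $2\sqrt3/\theta^*$, and they report that in the simplest setting
it does not depend on acquisition noise. Mori and Mahadevan \cite{mm} solved the
corresponding feedback problem and added execution and measurement errors. In
both works the errors are unrelated to position. Yet a canopy, a slope or a
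magnetic anomaly misleads an agent in the same way at every visit. Here we
determine what such frozen errors do to periodic reorientation. They produce a
trapped phase and a jammed phase, and they fix a long optimal interval even in
the absence of any time cost.

Permanently wrong directions have been studied for ant trails \cite{fonio}, for
search on trees \cite{bfkr}, and for routing with a random local north \cite{bm}.
The observation that an agent can gain by sometimes ignoring them is due to
Refs.~\cite{fonio,bfkr}. Optimal policies in a landscape of traps are analyzed in
Ref.~\cite{bp}. Mathematically, our agent is a random walk in a random
environment. There are general criteria for positive speed
\cite{kalikow,sznitman,bdr}, some of which allow very small transition
probabilities \cite{cr,fk}, and there is an expansion of the speed at weak
disorder \cite{sabot}. These concern nearest-neighbor lattice walks. Our walk is
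in the continuum, its disorder is strong, and its chance of overcoming a wrong
cue is exponentially small in the limit of interest. We therefore prove a
quantitative criterion that is uniform in this limit.

We identify the plane with $\mathbb C$ and let the preferred direction be the
positive real axis. The plane is tiled by square cells whose side is $\xi$ steps.
Cell $z$ carries a cue $u_z=e^{i\varphi_z}$, and $u(x)$ denotes the cue at the
point $x$. The errors $\varphi_z$ are independent, with an even density $\rho$ on
the circle. Throughout, $\rho$ vanishes outside $[-\epsilon_d,\epsilon_d]$, is
bounded above and away from zero on that interval, and satisfies
\begin{equation}
\pi/2<\epsilon_d\le\pi,\qquad \mu=\EE u_z>0 .
\end{equation}
Examples are the uniform laws with $\pi/2<\epsilon_d<\pi$, and every centered
nonuniform von Mises law, however concentrated.

In each \emph{run} the agent adopts the local cue and takes $n$ unit steps.
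Between steps it turns by independent angles uniform on $[-\theta^*,\theta^*]$,
where $0<\theta^*\le\pi$. Let $\vartheta_l$ be the sum of the first $l$ turns. In
units of $n$ steps, the successive reorientation points obey
\begin{equation}
X_{j+1}=X_j+u(X_j)Z_j,\qquad Z=\frac1n\sum_{l=0}^{n-1}e^{i\vartheta_l},
\end{equation}
where the $Z_j$ are independent copies of $Z$. With
$\beta=\sin\theta^*/\theta^*$, the mean of $Z$ is
$\bar Z=(1-\beta^n)/[n(1-\beta)]$. A reorientation lasts as long as $K\ge0$
steps. We measure performance by the upper and lower speeds
\begin{equation}
v^+=\limsup_{N\to\infty}\frac{\EE\re X_N}{N},\qquad
v^-=\liminf_{N\to\infty}\frac{\EE\re X_N}{N},\qquad
V^\pm=\frac{n}{n+K}\,v^\pm ,
\end{equation}
where $\EE$ averages over both cues and turns. If the error were drawn anew at
each reading, the speed would be $\mu\bar Zn/(n+K)$. The acquisition noise would
then factor out, and for $K>0$ the optimum would be $n\sim2\sqrt{3K}/\theta^*$.
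The case $K=1$ is the law of Ref.~\cite{pm}.

The simplest question is whether the agent gets anywhere. It has an exact answer,
which does not involve the cell size. Put $\gamma_c=2\epsilon_d-\pi$.

\begin{theorem}\label{t1}
If $(n-1)\theta^*<\gamma_c$, the path is almost surely bounded and $v^\pm=0$. If
$(n-1)\theta^*>\gamma_c$, the path is almost surely unbounded.
\end{theorem}

Above this threshold every trap can be left, but leaving may take very long. The
outcome depends on the heading noise per run, the relative cell size, and one
combination of the two:
\begin{equation}
g=n\theta^{*2},\qquad h=\frac{\xi}{n},\qquad
\Gamma=\frac{h^{3/2}}{g\log(1/h)}
=\frac{\xi^{3/2}}{n^{5/2}\theta^{*2}\log(n/\xi)} .
\end{equation}
We also need a function that measures how often two consecutive runs cancel. Let
$W$ be the difference of two independent copies of
$\frac16[\int_0^1\mathcal B^2-(\int_0^1\mathcal B)^2]$, where $\mathcal B$ is
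standard Brownian motion. Let $\chi(w)=(1-|\re w|)_+(1-|\im w|)_+$, and set
\begin{equation}\label{F}
F(y)=\int_{-\pi}^{\pi}\!\int_{\mathbb R}\rho(\varphi)\rho(\varphi+\pi)\,
\EE\,\chi\big(e^{i\varphi}(yW+it)\big)\,dt\,d\varphi .
\end{equation}
This function is continuous on $[0,\infty]$, with $F(0)>0$ and $F(\infty)=0$.

\begin{theorem}\label{t2}
Fix $\rho$ and $\kappa>0$. There are positive constants
$\Gamma_1,\Gamma_2,h_0,c$ with the following properties.

(i) Jammed phase. If $h\le h_0$ and $\Gamma\ge\Gamma_2$, then
$v^+\le e^{-ch/g}$.

(ii) Free phase. Along any sequence of parameters with $g,h\to0$,
$n\theta^*\ge\gamma_c+\kappa$ and $\Gamma\le\Gamma_1$,
\begin{equation}\label{v0}
\limsup_{N\to\infty}\EE\left|\frac{X_N}{N}-v_0\right|=o(g+h),\qquad
v_0=\mu\left[1-\frac g{12}-hF\!\left(\frac gh\right)\right].
\end{equation}
\end{theorem}

Jamming is caused by traps that resemble an optical cavity. Two thin mirrors face
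each other one run apart, and their cues refocus the agent at every crossing. The
mirrors need only about $h^{-1/2}$ cells, so a cavity has probability at least
$\exp[-Ch^{-1/2}\log(1/h)]$. It holds the agent for $\exp(ch/g)$ runs. The ratio
of these exponents is of order $\Gamma$. Part (ii) shows that no other
arrangement of cues, at any scale, moves the threshold by more than a constant
factor. For example, take $n\sim2\sqrt3/\theta^*$ and $\xi=(\theta^*)^{-a}$. As
$\theta^*\to0$, the speed tends to $\mu$ if $a<1/3$. If $1/3<a<1$ the agent is
jammed, although each run crosses a diverging number of cells.

In the free phase, the leading effect of the disorder is an \emph{echo}: the
agent meets two nearly opposite cues and returns to the cell it has just read.
Echoes give the last term of Eq.~(\ref{v0}). With $\gamma=n\theta^*$, the total
relative loss of speed is $\theta^*f(\gamma)$ to leading order, where
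\begin{equation}\label{f}
f(\gamma)=\frac{\gamma}{12}+\frac{K+\xi F(\gamma^2/\xi)}{\gamma},\qquad
f^*=\min_{\gamma\ge\gamma_c}f(\gamma).
\end{equation}
This cost gives the optimum over all intervals, including those near the two
thresholds that Theorem~\ref{t2} does not cover.

\begin{theorem}\label{t3}
Fix $\rho$ and let $\theta^*\to0$. Allow $\xi>0$ and $K\ge0$ to vary, subject to
$(K+\xi)\theta^*\to0$. Then, for either sign,
\begin{equation}\label{opt}
\sup_{n\ge1}V^\pm=\mu\left[1-(1+o(1))\,\theta^*f^*\right].
\end{equation}
Any choice $n^{opt}$ for which $V^+$ satisfies (\ref{opt}) has
$n^{opt}\theta^*\ge\gamma_c$ eventually, and $f(n^{opt}\theta^*)\sim f^*$. In
particular,
\begin{equation}
n^{opt}\asymp\frac{\sqrt{1+K+\xi}}{\theta^*}.
\end{equation}
\end{theorem}

The proofs are in the Appendices. Two limits of Theorem~\ref{t3} are instructive.
For fine-grained errors, $\xi\to0$ at fixed $K$, it gives
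\begin{equation}
n^{opt}\sim\frac{\max\{2\epsilon_d-\pi,\ 2\sqrt{3K}\}}{\theta^*}.
\end{equation}
The law of Ref.~\cite{pm} therefore survives when reorientation is expensive.
When it is cheap, the optimum lies at the edge of trapping and is set by the
acquisition error. For von Mises errors it is $\pi/\theta^*$ whenever
$K\le\pi^2/12$. For coarse-grained errors, $\xi\gg1+K$, the time cost drops out.
The optimal run is then of the order of the geometric mean of the cell size $\xi$
and the persistence length $1/\theta^{*2}$.

Frozen errors thus give a reason for intermittent navigation that has nothing to
do with saving time or attention. An agent that reorients rarely lets its own
noise carry it away from misleading cues. Our results concern periodic schedules,
independent cells and the long-time limit, and traps may be too rare to matter on
a short journey. We have not determined whether jamming sets in at a single value
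of $\Gamma$, or how much randomized schedules can gain. The dependence on $\xi$
could be tested with robots or steered active particles, by comparing a fixed map
of heading errors with one that is redrawn at each reading.

\appendix
\section{Construction of traps}\label{A}

We first prove Theorem~\ref{t1} and Theorem~\ref{t2}(i). In all the Appendices a
run has length one and a cell has side $h$. The symbols $P_x,E_x$ refer to the
walk started at $x$ with the cues held fixed, while $\PP,\EE$ also average over
the cues. Constants $c,C>0$ may change from line to line, and never depend on
$n$, $\theta^*$, $\xi$ or $N$. By Hoeffding's maximal inequality,
\begin{equation}\label{hoef}
|Z-1|\le\max_l|\vartheta_l|,\qquad
\PP\big(\max_l|\vartheta_l|>t\big)\le2e^{-t^2/2g}.
\end{equation}
Call $j$ a \emph{record} if $X_j$ lies in a column of cells strictly to the right
of all earlier $X_i$. At a record, no cue in that column or to its right has yet
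been read.

\emph{Permanent traps.} Let $b=(n-1)\theta^*/2<\epsilon_d-\pi/2$. Pair each step
$l$ with $l'=n-1-l$:
\[
e^{i\vartheta_l}+e^{i\vartheta_{l'}}
=2\cos\frac{\vartheta_l-\vartheta_{l'}}2\;e^{i(\vartheta_l+\vartheta_{l'})/2}.
\]
Both half-angles have modulus at most $b<\pi/2$. Hence $|\arg Z|\le b$ and
$|Z|\ge\cos^2b$ for every run.

Choose $\eta>0$ with $\pi-\epsilon_d+b+2\eta<\pi/2$, and take a closed disc with
center $o$ and large radius $R$. In each cell within distance one of its
boundary, require the cue to be within $\pi-\epsilon_d+\eta$ of the direction
from the cell's center to $o$. The probability of this is bounded below uniformly
in $o$. A run from $x$ to $x'$ with $R-1\le|x-o|\le R$ then has
$|x'-o|^2\le|x-o|^2-c(R-1)+1\le R^2$. So the agent cannot leave the disc.

At a record $j$, the disc with center $X_j+R$ meets only unread cells. The
conditional probability that the path is bounded is therefore at least a fixed
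positive number. The same holds at records to the left, upward and downward. An
unbounded path has infinitely many records of one of these kinds, so by L\'evy's
zero--one law it has probability zero. Dominated convergence gives $v^\pm=0$.

Now let $(n-1)\theta^*>\gamma_c$. Choose
$\gamma_c<\Theta<\min\{(n-1)\theta^*,\gamma_c+1\}$. Given the cue $e^{i\varphi}$,
suppose that every turn equals $t=-\Theta\varphi/[\epsilon_d(n-1)]$. The
displacement is
\begin{equation}\label{arc}
e^{i\varphi(1-\Theta/2\epsilon_d)}\,\frac{\sin(nt/2)}{n\sin(t/2)} .
\end{equation}
Here $n|t|<2\pi$, and the argument has modulus at most
$\epsilon_d-\Theta/2<\pi/2$. So the real part is positive, uniformly in
$\varphi$. Since $|t|<\theta^*$, nearby sequences of turns have probability
bounded below. From anywhere in a given disc, the agent thus has a fixed chance
of leaving within a fixed number of runs. This proves Theorem~\ref{t1}.

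\emph{Cavities.} Given a point $y$, define a lower and an upper mirror by
\[
y+\sqrt h\,b+iha\quad\text{and}\quad y+i(1-2h)+\sqrt h\,b-iha,
\qquad |a|\le1,\ |b|\le3 .
\]
Consider a cell that meets a mirror, and let its center have coordinates
$(a_0,b_0)$. Put $\alpha=\sqrt{2(2+a_0)}\in[1,\sqrt7]$. Take the vertical
direction toward the other mirror, and tilt it by $\alpha\sqrt h$ toward the axis
$b=0$ (either way if $b_0=0$). Require the cue to be within $\sqrt h/20$ of the
result. For small $h$ these directions lie inside the support of $\rho$. All the
requirements hold with probability at least $\exp[-Ch^{-1/2}\log(1/h)]$.

Suppose that a run starts at $(a,b)$ in one mirror and has
$\max|\vartheta_l|\le\sqrt h/20$. Every step is then tilted by
$\alpha'\sqrt h$ with $|\alpha'-\alpha|\le1/10$. The arrival coordinate $a'$ at
the other mirror is the mean of $\alpha'^2/2$, minus $2+a$, up to $O(h)$. So
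\[
|a'|\le|a-a_0|+\sqrt7/10+1/200+O(h)<1 .
\]
The coordinate $b$ moves toward, and possibly past, the axis by between $0.8$ and
$2.8$, so $|b'|\le3$. The run therefore ends in the other mirror. By
(\ref{hoef}), the agent stays in the cavity for
$T=\lfloor\frac14e^{h/800g}\rfloor$ runs with probability at least $1/2$.

Let $\sigma_k$ be the first time that the agent reaches column
$k\lceil3/h\rceil$ or beyond. Condition on the path so far and on all cues to the
left of that column. With probability at least $c$, the next run advances by at
least $1/2$, to a point $y$. The cavity based at $y$ uses only unread cells to
the left of column $(k+1)\lceil3/h\rceil$. Hence $\sigma_{k+1}-\sigma_k\ge T$
with conditional probability at least $\varpi=\exp[-Ch^{-1/2}\log(1/h)]$. The law
of large numbers for martingales gives
$\limsup\re X_N/N\le4/(\varpi T)$ almost surely. For large $\Gamma$ this is at
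most $e^{-ch/g}$. Fatou's lemma completes the proof of Theorem~\ref{t2}(i).

\section{Statistics of a single run}\label{B}

We next estimate how widely a run spreads, and how unlikely it is to go astray.

\begin{lemma}\label{run}
Let $n\theta^*\ge\gamma_c$ and let $g$ be small.

(a) There is an event $\mathcal E$ of probability at least $1-Ce^{-c/g}$ such
that $\PP(\mathcal E,\,Z\in S)\le C\operatorname{diam}(S)/\sqrt g$ for all Borel
sets $S$.

(b) For $Cg\le\Delta\le c$, the law of $Z$ is at least $e^{-C\Delta/g}$ times the
uniform law on the rectangle
$Q_\Delta=[1-2\Delta,1-\Delta]\times[-\sqrt\Delta/4,\sqrt\Delta/4]$.

(c) If $n\theta^*\ge\gamma_c+\kappa$, there is $c_1>0$ such that
$\PP(\re(e^{i\varphi}Z)\ge c_1)\ge e^{-C/g}$ for all $|\varphi|\le\epsilon_d$.
\end{lemma}

\begin{proof}
Write the turns as $\theta^*\psi(G_i)$, where $G$ is a standard Gaussian vector
in $\mathbb R^{n-1}$ and $\psi(x)=\operatorname{erf}(x/\sqrt2)$. Then
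$0<\psi'<1$, $|\psi''|<1$ and $\EE\psi'(G_i)=\pi^{-1/2}$. Note also that
$n\ge\gamma_c^2/g$.

(a) Let $a=(n-1)^{-1/2}\sum G_i$. For a small constant $c'$, let $\mathcal E$ be
the event
\[
|a|\le c'/\sqrt g,\qquad\max|\vartheta_l|\le1/2,\qquad
\sum_{i\le n/2}\psi'(G_i)\ge n/5 .
\]
It has the stated probability. Fix the component of $G$ orthogonal to
$(1,\dots,1)$, and suppose that $\mathcal E$ holds for some value of $a$. Moving
$a$ within $|a|\le c'/\sqrt g$ changes each $G_i$ by at most $3c'/(n\theta^*)$.
On this whole interval, therefore, $\max|\vartheta_l|\le1$ and the sum is at
least $n/10$. Thus
\[
\partial_a\im Z=\frac{\theta^*}{n\sqrt{n-1}}\sum_l\cos\vartheta_l
\sum_{i\le l}\psi'(G_i)\ge c\sqrt g .
\]
The claim follows because $a$ is an independent standard Gaussian.

(b) Let $f_1(t)=t$. Let $f_2$ be a continuous piecewise linear function on
$[0,1]$ with $f_2(0)=0$, $\int f_2=0$ and $\|f_2\|_2=4$. For
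$\alpha\in[-1,1]\times[0,1]$, put $f_\alpha=\alpha_1f_1+\alpha_2f_2$ and
$\tau_i=\sqrt{\pi\Delta}\,f_\alpha'(i/n)/(n\theta^*)$, using right derivatives.
Then $|\tau|^2\le C\Delta/g$.

For a large constant $M$, the following event $\mathcal E'$ has probability at
least $1/2$: $\max|\vartheta_l|\le M\sqrt g$; all partial sums of
$\psi'(G_i)-\pi^{-1/2}$ have modulus at most $M\sqrt n$; and the projection of
$G$ on the plane of the shifts $\tau$ has norm at most $M$. On $\mathcal E'$,
Taylor's formula gives
\[
\vartheta_l(G+\tau)/\sqrt\Delta
=f_\alpha(l/n)+O\big(\sqrt{g/\Delta}+n^{-1/2}+\sqrt\Delta\big).
\]
Consider the map $\alpha\mapsto((1-\re Z)/\Delta,\ \im Z/\sqrt\Delta)$, with $Z$
evaluated at $G+\tau$. It is $C$-Lipschitz, and it is uniformly within $1/10$ of
$(\|f_\alpha\|_2^2/2,\ \alpha_1/2)$. Its first component is less than $1$ when
$\alpha_2=0$ and greater than $2$ when $\alpha_2=1$. By the Poincar\'e--Miranda
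theorem, its image contains $[1,2]\times[-\frac14,\frac14]$. Hence for
$S\subset Q_\Delta$,
\[
\int\PP\big(\mathcal E',\,Z(G+\tau)\in S\big)\,d\alpha\ge c|S|/|Q_\Delta| .
\]
The Gaussian shift formula bounds the integrand by
$e^{M|\tau|+|\tau|^2/2}\,\PP(Z\in S)$.

(c) Take $t$ as in (\ref{arc}), with $\Theta=\gamma_c+\min(\kappa,1)/2$. Then
$|t|/\theta^*\le\min\{1-c,\,C/(n\theta^*)\}$. Shifting every $G_i$ by the same
amount $O(1/(n\theta^*))$ makes the mean turn equal to $t$. Under the shifted
law, $e^{i\varphi}Z$ is within $C\sqrt g$ of (\ref{arc}) with probability at
least $1/2$. The density of the shifted law has second moment at most $e^{C/g}$,
and the Cauchy--Schwarz inequality gives the claim.
\end{proof}

For a law $\nu$ on the closed unit disc, a point $x$ and a direction $u$, define
the \emph{footprint} $\nu_{x,u}(z)=\nu\{w:x+uw\in z\}$. It is a probability
vector on cells.

\begin{lemma}\label{net}
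Let $h$ be small and $R\ge1$. Any family of footprints of $\nu$, with $x$ in a
disc of radius $R$, has an $h$-net in $\ell^1$ consisting of at most $(R/h)^C$ of
its members. The constant does not depend on $\nu$.
\end{lemma}

\begin{proof}
Squares form a class of finite Vapnik--Chervonenkis dimension. So for every
$J\ge2$ there are $J$ points of the unit disc whose empirical law is within
$C\sqrt{\log J/J}$ of $\nu$ on every square \cite{vc}. Take
$J=\lceil h^{-8}\rceil$. A footprint involves $O(h^{-2})$ cells, so replacing
$\nu$ by the empirical law changes it by at most $h/2$. The empirical footprint
is constant on each face of an arrangement of $O(JR/h)$ hyperplanes in
$(x,u)\in\mathbb R^4$. Keep one member of the family from each face that contains
any.
\end{proof}

\section{Time spent in rare defects}\label{C}

We now prove a general estimate for walks that move forward except at rare
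defects of unbounded depth. Removing defects scale by scale is an idea from
Refs.~\cite{fs,gacs}. Negative moments of transition probabilities play the same
role here as in Refs.~\cite{cr,fk}. The last step is a greedy lattice animal
bound in the manner of Ref.~\cite{martin}.

\begin{proposition}\label{prop}
For every $c_0\in(0,1]$ there are $s,\delta,C>0$ with the following property. Let
$(S_j)$ be a Markov chain on $\mathbb C$ in a random environment, with jumps of
length at most one. Let the environment assign weights
$\zeta_B\in\{0\}\cup[1,\infty)$ to the unit grid squares $B$. Suppose that, for
some $0<p\le\delta$,
\begin{align}
P_x\big(\re(S_1-x)\ge c_0\big)&\ge(1-\delta)e^{-\zeta_B}
&&\text{for all }x\in B,\label{h1}\\
\EE\prod_{B\in H}e^{s\zeta_B}\one_{\zeta_B>0}&\le p^{\#H}
&&\text{for all finite }H.\label{h2}
\end{align}
Then for any fixed starting point and any $N$, the mean number of $j<N$ with
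$S_j$ in a square of positive weight is at most $Cp^{1/4}N$.
\end{proposition}

\begin{proof}
We choose constants $A\ge1$, $s$, a large integer $w_0$ and a small $\delta$, in
that order. Put $w_k=4^kw_0$, $L_0=1$ and $L_{k+1}=w_k^2L_k$. For large $w_0$ we
have $L_{k+2}^3\le e^{w_k}$. A \emph{$k$-square} is a square of the grid of side
$L_k$.

Let $\zeta_0$ be the measure with mass $\zeta_B$ at the center of each $B$. A
$0$-square is \emph{heavy} if its weight is positive. A $(k+1)$-square is heavy
if its $\zeta_k$-mass exceeds $w_k$. Let $\zeta_{k+1}$ be the restriction of
$\zeta_k$ to points within $10L_{k+1}$ of a heavy $(k+1)$-square. Every heavy
$k$-square has $\zeta_k$-mass at least one. A point is \emph{$k$-clean} if it is
farther than $2L_k$ from all heavy $k$-squares.

\emph{Step 1: heavy squares are rare.} Put $s_k=s(1+2^{-k})/2$. We claim that for
every finite union $U$ of $k$-squares,
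\begin{equation}\label{mgf}
\EE e^{s_k\zeta_k(U)}\le\exp\big(10^{-3}w_k^{-4}\,\#U\big).
\end{equation}
For $k=0$, (\ref{h2}) bounds the left side by $(1+p)^{\#U}$, which suffices.

Let $U$ be a union of $(k+1)$-squares. Let $U^+$ consist of the $(k+1)$-squares
within $10L_{k+1}$ of $U$, so that $\#U^+\le10^3\#U$. If $H$ is the set of heavy
squares in $U^+$, then $\zeta_{k+1}(U)\le\zeta_k(H^+)$ and
$\zeta_k(H^+)\ge w_k\#H$. Summing over all possible $H$ and using (\ref{mgf}),
\[
\EE e^{s_{k+1}\zeta_{k+1}(U)}
\le\sum_{H\subset U^+}e^{-(s_k-s_{k+1})w_k\#H}\,\EE e^{s_k\zeta_k(H^+)}
\le\big(1+e^{1-sw_02^{k-2}}\big)^{10^3\#U}.
\]
For large $w_0$ this gives (\ref{mgf}) at level $k+1$. By Markov's inequality,
any $j$ given $k$-squares are all heavy with probability at most $p_k^j$, where
$p_k=e^{-sw_k/16}$. For $k=0$ this follows from (\ref{h2}) once $\delta\le p_0$.

\emph{Step 2: crossing clean regions.} A \emph{$0$-move} is one jump. For
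$k\ge1$, a \emph{$k$-move} runs the chain until it is at distance at least $L_k$
from where the move began. Put $a_k=c_0(1+2^{-k})/2$. A $k$-move with
displacement $d$ is \emph{forward} if $\re d\ge a_k\max(|d|,1)$. A forward
$k$-move advances by at least $c_0L_k/2$.

We show by induction that, in every environment, a $k$-move from a $k$-clean
point is forward with probability at least $1-e^{-Aw_k}$ and has mean duration at
most $e^{Aw_k}$. For $k=0$, take $\delta\le e^{-Aw_0}$.

Let $x$ be $(k+1)$-clean. The disc of radius $2L_{k+1}$ about $x$ has
$\zeta_k$-mass at most $25w_k$. Divide the $(k+1)$-move from $x$ into smaller
moves as follows. At the current point $y$, make a $j$-move, where $j\le k$ is
the highest level at which $y$ is clean. If there is no such level, make a
$0$-move. This move is forward with probability at least $e^{-\lambda}$. Here the
cost $\lambda$ is $2e^{-Aw_j}$, plus the weight of the unit square of $y$ if $y$
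is clean at no level up to $k$.

Consider any succession of forward moves, all starting within $L_{k+1}$ of $x$.
It has at most $CL_{k+1}$ moves. We bound its total cost in three parts.

First, it contains at most $Cw_k^2$ moves of level $k$.

Second, a $j$-move with $j<k$ starts within $2L_{j+1}$ of a heavy $(j+1)$-square
$Q$. Its starting point is also within $2L_i$ of a heavy $i$-square for each
$j<i\le k$. So all the $\zeta_j$-mass of $Q$ survives in $\zeta_k$. There are
therefore at most $25w_k$ such squares $Q$, and each accounts for at most
$Cw_j^2$ forward $j$-moves. Note that $\sum_jw_j^2e^{-Aw_j}\le1$ for large $w_0$.

Third, if $y$ is clean at no level, the weight of its unit square likewise
survives in $\zeta_k$. At most $C$ of the forward moves start in any one unit
square.

The total cost is thus at most $Cw_k$. The indicator that all moves so far were
forward, multiplied by the exponential of their total cost, is a submartingale.
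So from any intermediate point, the $(k+1)$-move ends within $CL_{k+1}$ further
moves with probability at least $e^{-Cw_k}$. It follows that the number of moves
has mean at most $e^{C_2w_k}$, where $C_2$ depends only on $c_0$. It exceeds
$N_k=e^{(C_2+1)w_k}$ with probability at most $\exp(1-e^{w_k})$.

Set $A=2(C_2+1)$. The mean duration is at most
$e^{(C_2+A)w_k}\le e^{Aw_{k+1}}$. The probability that nine of the first $N_k$
moves start at $k$-clean points and fail to be forward is at most
$(N_ke^{-Aw_k})^9=e^{-9Aw_k/2}$. So, with probability at least $1-e^{-Aw_{k+1}}$,
there are at most eight such failures in all.

Suppose that this is so. The moves that do not start at $k$-clean points start in
the $2L_k$-neighborhoods of at most $25w_k$ heavy $k$-squares. Go through the
moves in order. Whenever one starts in such a neighborhood, skip to the end of
the last move that starts in the same neighborhood. There are at most $25w_k$
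skips, each with displacement at most $8L_k$. The remaining moves are forward
$k$-moves, apart from the eight failures. The last move may be cut short by the
end of the $(k+1)$-move, which changes the displacement by at most $4L_k$.

The total displacement $d$ is therefore within $Cw_kL_k$ of the convex cone
$\{\re w\ge a_k|w|\}$. Since $|d|\ge w_k^2L_k$, we obtain
$\re d\ge(a_k-C/w_k)|d|\ge a_{k+1}|d|$. This completes the induction.

\emph{Step 3: visits to one square.} For a unit square $B$, let $k(B)$ be the
least $k$ such that, for every $i\ge k$, no heavy $i$-square lies within
$L_{i+2}$ of $B$. By Step 1 it is almost surely finite.

Start in $B$ and put $k=k(B)$. Make $k$-moves until the total advance reaches
$4L_{k+1}$, then $(k+1)$-moves until it reaches $4L_{k+2}$, and so on. As long as
all moves are forward, the $i$-moves start at $i$-clean points and number at most
$Cw_i^2$. So all moves are forward with probability at least $3/4$. In that case
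$B$ is not visited after the first $C$ moves.

By the duration bound, with probability at least $1/2$ there are at most
$Ce^{Aw_k}$ visits to $B$. By the strong Markov property, the mean number of
visits from any point of $B$ is at most $Ce^{Aw_k}$, with a larger $C$. The
quantity in the proposition is therefore at most
\begin{equation}\label{sum}
C\,\EE\sum_{B\text{ visited before }N}e^{Aw_{k(B)}}\one_{\zeta_B>0}.
\end{equation}

\emph{Step 4: summing along the path.} Suppose that lattice points are marked at
random, and that any $j$ given points are all marked with probability at most
$M^{-2j}$. Let $1\le L\le M$. Consider the largest number of marks within
distance $L$ of a path of $N$ jumps from the starting point. We claim that its
mean is at most $CNL/M$.

If $N\le M$, count all marks within distance $N+L$. If $N>M$, sample the path
every $\lceil M\rceil$ jumps and round to a grid of spacing $M$. This places the
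neighborhood of the path inside one of $C^{N/M}$ fixed sets, each with at most
$CNM$ lattice points. The number $Y$ of marks in one such set satisfies
$\EE2^Y\le(1+M^{-2})^{CNM}\le e^{CN/M}$. Jensen's inequality gives the claim.

If $k(B)=k+1$, a heavy $k$-square lies within $L_{k+2}$ of $B$. Mark one corner
of each heavy $k$-square, and apply the claim with $M=p_k^{-1/2}$ and
$L=3L_{k+2}$. With $s=32(8A+2)$ this gives
\[
\EE\sum_{B\text{ visited before }N}e^{2Aw_{k(B)}}
\le Ne^{2Aw_0}+CN\sum_kL_{k+2}^3\,e^{8Aw_k-sw_k/32}\le CN .
\]
The claim also shows that the mean number of visited squares of positive weight
is at most $CN\sqrt p$. Apply the Cauchy--Schwarz inequality to (\ref{sum}).
\end{proof}

\section{Depth of the defects}\label{D}

We now verify the hypotheses of Proposition~\ref{prop} in the free phase. In this
Appendix and the next, we work along a sequence with
\begin{equation}\label{reg}
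g\to0,\qquad g\ge h^{8/5},\qquad n\theta^*\ge\gamma_c .
\end{equation}
These conditions hold eventually under the hypotheses of Theorem~\ref{t2}(ii).

Fix $0<\eta\le\mu/40$. Let $\nu$ be the law of $Z$ conditioned on $\mathcal E$
and on $|Z-1|\le r$. Here $r=C_\eta\sqrt g$ is chosen so that $\nu$ is within
$\eta$ of the law of $Z$ in total variation. By Lemma~\ref{run}(a), every
footprint of $\nu$ gives each cell mass at most $q=Ch/\sqrt g$. By (\ref{reg}),
$q\le C\min(h^{1/5},g^{1/8})$, and in particular $h\ll r$.

Call $x$ \emph{bad} if $|E_xu(X_1)-\mu|>\mu/10$. At a bad point, some footprint
of $\nu$ has mean cue farther than $2\eta$ from $\mu$. Hoeffding's inequality and
Lemma~\ref{net} give
\begin{equation}\label{bad}
\PP(\text{a given disc of radius $R\ge1$ contains a bad point})
\le(R/h)^Ce^{-c/q}.
\end{equation}
Let $b_{i,j}$ count the $l\in[i,j)$ for which $X_l$ is bad, and write
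$b_N=b_{0,N}$. Under $P_x$, the conditional mean increment of
$X_j+\bar Zu(X_j)$ is $\bar ZE_{X_j}u(X_1)$. Hence there is a $P_x$-martingale
$\mathcal M$ with bounded increments such that
\begin{equation}\label{drift}
\re(X_j-X_i)\ge\tfrac34\mu(j-i)-2b_{i,j}-2+\mathcal M_j-\mathcal M_i .
\end{equation}

\begin{lemma}\label{rare}
If $\Gamma_1$ is small enough, then under the hypotheses of Theorem~\ref{t2}(ii)
we eventually have $\EE b_N\le h^2N$ for all $N$.
\end{lemma}

\begin{proof}
Put $c_0=\min(\mu/2,c_1)$, and take $s,\delta$ from Proposition~\ref{prop}. We
apply it to $S_j=X_{mj}/m$, where $m$ is a large fixed integer. For a grid square
$B$ of side $m$, let $\zeta_B=0$ if no bad point lies within distance $m$ of $B$.
Otherwise let
\[
\zeta_B=1-\log\inf_{x\in B}P_x\big(\re(X_m-x)\ge c_0m\big).
\]
For large $m$, (\ref{h1}) follows from (\ref{drift}) and Azuma's inequality.
Lemma~\ref{run}(c) gives $\zeta_B\le Cm/g$ in every environment. We need a tail
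bound for $\zeta_B$. Take $\eta\le1/(20m)$, and from now on let constants depend
on $m$.

\emph{Step 1: few places are dangerous to aim at.} Tile the $3m$-neighborhood of
$B$ by squares of side $r$, called \emph{patches}. There are at most $h^{-3}$ of
them. A cell $z$ \emph{feeds} a set $T$ of patches if $z+u_z$ meets $T$. Let
$\mathcal D(T)$ be the set of patches that contain a point $x+u$, with $|u|=1$,
for which
\[
\Big|\sum_z\nu_{x,u}(z)u_z-\mu\Big|>2\eta\qquad\text{or}\qquad
\sum_{z\text{ feeds }T}\nu_{x,u}(z)>3\eta .
\]
We claim that for each integer $t\ge1$, with probability at least $1-e^{-ct/q}$,
every $T$ with $\#T\le t$ has $\#\mathcal D(T)\le Ct$.

Fix $T$. Let $\phi(y)$ be the probability that $y+u$ is within $5r$ of $T$, for a
random cue $u$. Since $\int\phi\le Ctr^2$, at most $Ct$ patches have $\phi>\eta$
everywhere. Consider any other patch. Every cell in the support of a footprint
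aimed into it feeds $T$ with probability at most $\eta$. By Hoeffding's
inequality and Lemma~\ref{net}, this patch belongs to $\mathcal D(T)$ with
probability at most $h^{-C}e^{-c/q}$.

The patches split into $25$ classes, within each of which these events are
independent. So the probability that $25t$ of the events occur is at most
$h^{-Ct}e^{-ct/q}$. A union bound over $T$ proves the claim, since
$1/q\gg\log(1/h)$.

Set $T_0=\emptyset$ and $T_{i+1}=\mathcal D(T_i)$. Applying the claim $m$ times,
\begin{equation}\label{Tm}
\PP(\#T_m>Ct)\le me^{-ct/q}.
\end{equation}
Let $x$ be within distance $m$ of $B$, and suppose that its cell does not feed
$T_{i+1}$. Then $x$ is not bad. Moreover, with $P_x$-probability at least
$1-4\eta$, the cell of $X_1$ does not feed $T_i$. Now start within distance one
of $B$, in a cell that does not feed $T_m$. With probability at least
$1-4m\eta\ge4/5$, none of the first $m-1$ runs starts at a bad point. By
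(\ref{drift}), these runs advance by at least $\mu m/2+1$ with probability at
least $1/2$.

\emph{Step 2: one unusual run reaches a safe cell.} Let $q^{-1/2}\le D\le c/g$.
Put $\Delta=gD$ and $t=\lceil D\sqrt q\rceil\le2D\sqrt q$. Let $\lambda$ be the
uniform law on $Q_\Delta$. Its footprints satisfy
\[
\lambda_{x,u}(z)\le C\min\Big(\frac h{\sqrt\Delta},\frac{h^2}{\Delta^{3/2}}\Big)
\le\frac{Ch^{3/2}}\Delta\le\frac{C\Gamma_1\log(1/h)}D=:\frac1k .
\]
A cell can feed a given patch only if it lies within $Cr$ of the unit circle
about the center of that patch. It then does so with probability at most $Cr$.
Any rigid copy of $\lambda$ gives such an annulus mass at most $Cr/\Delta$. So
for a fixed set $T$ with $\#T\le Ct$,
\[
\EE\sum_{z\text{ feeds }T}\lambda_{x,u}(z)\le Ctr^2/\Delta\le C\sqrt q
\le h^{1/11}.
\]
The terms of this sum are independent and at most $1/k$. By Chernoff's bound, it
exceeds $1/3$ with probability at most $(3eh^{1/11})^{k/3}\le e^{-cD/\Gamma_1}$.
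A union bound over $T$ and over the net of Lemma~\ref{net} costs a factor
$h^{-Ct}=e^{o(D)}$. Also $t/q\gg D/\Gamma_1$ in (\ref{Tm}).

Thus, outside an event of probability $e^{-cD/\Gamma_1}$, every $\lambda_{x,u}$
with $x\in B$ puts at least half its mass on cells that do not feed $T_m$.
Lemma~\ref{run}(b) and Step 1 then give $\zeta_B\le CD$. Combining this with
$\zeta_B\le C/g$,
\[
\PP(\zeta_B>y)\le e^{-cy/\Gamma_1}\qquad\text{for all }y\ge Cq^{-1/2},
\]
where $c$ and $C$ do not depend on $\Gamma_1$.

\emph{Step 3: conclusion.} Choose $\Gamma_1$ with $c/\Gamma_1\ge36s+1$. The tail
bound and (\ref{bad}) give
$\EE[e^{36s\zeta_B}\one_{\zeta_B>0}]\le\exp(-h^{-1/11})$. The weight $\zeta_B$
depends only on cells within distance $m+2$ of $B$. So the squares split into
$36$ classes with independent weights, and H\"older's inequality gives (\ref{h2})
with $p=\exp(-h^{-1/11}/36)$. If $X_l$ is bad and $mj\le l<m(j+1)$, the square of
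$X_{mj}$ has positive weight. Proposition~\ref{prop} now gives
$\EE b_N\le Cp^{1/4}N\le h^2N$.
\end{proof}

\section{Expansion of the speed}\label{E}

Together with Lemma~\ref{rare}, the following estimate proves
Theorem~\ref{t2}(ii).

\begin{lemma}\label{exp}
Under (\ref{reg}), uniformly in $N\ge1$ and in the starting point,
\[
\EE\max_{j\le N}|X_j-X_0-jv_0|\le o(g+h)N+C\sqrt N+C\,\EE b_N .
\]
\end{lemma}

\begin{proof}
Call $j$ \emph{fresh} if the cell of $X_j$ contains no earlier $X_i$, and
\emph{stale} otherwise. We may construct the walk from independent cues $U_j$, by
setting $u(X_j)=U_j$ at fresh times. Let $\mathcal G_j$ be generated by
$(U_l,Z_l)_{l<j}$. Up to a martingale with bounded increments,
\begin{equation}\label{dec}
X_j-X_0=j\mu\bar Z+\bar Z\sum_{l<j,\ l\text{ stale}}\big(u(X_l)-\mu\big).
\end{equation}
Here $\bar Z=1-g/12+o(g)$. Let $\sigma$ be the mean number of stale times before
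$N$, and put $J=\lceil g^{-1/100}\rceil$. We sort the stale times $j\ge3$ into
four kinds.

\emph{Long returns.} Suppose that $X_j$ shares a cell with $X_i$ for some
$i<j-J$. By (\ref{drift}), either $b_{i,j}\ge\m u(j-i)/8$ or
$\mathcal M_j-\mathcal M_i\le-\mu(j-i)/4$. By the Hardy--Littlewood maximal
inequality, the first alternative holds for at most $Cb_N$ times $j<N$. For a
given $j$, the second has probability at most $Ce^{-cJ}=o(g)$.

\emph{Short returns soon after a stale time.} Given $\mathcal G_{j-1}$, the
probability that $X_j$ lands in one of the last $J$ cells is at most
$CJg^{1/8}=o(1)$, by Lemma~\ref{run}(a). So the mean number of such returns for
which one of $j-1,j-2,j-3$ is stale is $o(1)\sigma$.

\emph{Other short returns, apart from echoes.} Suppose that these three times are
fresh. Outside an event of probability $o(g/J)$, the three runs have lengths in
$[1/2,1]$. Then $X_j$ is not in the cell of $X_{j-1}$. Given the lengths, the
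three directions have bounded joint density, so for upper bounds we may take them
uniform.

The sum of the last two runs then has a uniform direction, independent of its
length. Its length lies in a given interval of size $Ch$ with probability at most
$C\sqrt h$. So it hits a given cell at distance $d$ with probability at most
$C\sqrt h\min(1,h/d)$. Averaging over the first run gives $Ch^{3/2}\log(1/h)$.
Returns to the cells of $X_{j-J},\dots,X_{j-3}$ therefore have total probability
at most $CJh^{3/2}\log(1/h)+o(g)=o(g+h)$.

\emph{Echoes.} There remain the returns to the cell of $X_{j-2}$ after three
fresh times. Put $X'=X_{j-3}+U_{j-3}Z_{j-3}$. Let $I_j$ be the indicator that
$X'+U_{j-2}Z_{j-2}+U_{j-1}Z_{j-1}$ lies in the cell of $X'$. After three fresh
times, $I_j$ is exactly the indicator of an echo, and an echo has
$u(X_j)=U_{j-2}$. In all cases $\EE(I_j\mid\mathcal G_{j-1})\le Ch+o(g)$.

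Adding the four kinds gives $\sigma\le C[\EE b_N+(g+h)N+1]$. The mean number of
$j$ for which $I_j=1$ and one of the three preceding times is stale is
$o(1)\sigma$. We may therefore replace the sum in (\ref{dec}) by
$\sum_{3\le l<j}I_l(U_{l-2}-\mu)$, at a cost allowed by the lemma. Split this sum
by residues modulo three and apply Doob's inequality. It then suffices to show
that, uniformly in the past,
\begin{equation}\label{echo}
\EE\big[I_j(U_{j-2}-\mu)\mid\mathcal G_{j-3}\big]=-\mu hF(g/h)+o(g+h).
\end{equation}

Let $\hat x\in[0,1)^2$ be the position of $X'$ within its cell, in units of $h$.
Condition on $\hat x$, $Z_{j-2}$ and $Z_{j-1}$. By (\ref{hoef}), we may assume
that both $Z$'s are within $g^{1/4}$ of $1$. Write the two runs as
$|Z_{j-2}|e^{i\varphi}$ and $-|Z_{j-1}|e^{i(\varphi-ht)}$. An echo requires
$|t|\le C$. The two runs then add up to $he^{i\varphi}(d+it+o(1))$, where
$d=(|Z_{j-2}|-|Z_{j-1}|)/h$. The conditional mean of $I_j(U_{j-2}-\mu)$ is
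\begin{equation}\label{chord}
h\iint\rho(\varphi)\rho(\varphi+\pi)(e^{i\varphi}-\mu)\,
\one\{\hat x+e^{i\varphi}(d+it)\in[0,1)^2\}\,dt\,d\varphi+o(h).
\end{equation}
The error is uniform in $\hat x$ and $d$. Indeed, translations of $\rho$ are
continuous in $L^1$, and outside an arbitrarily small set of angles $\varphi$,
the line parametrized by $t$ is uniformly transverse to the sides of the square.
For the same reason, the integral is continuous in $\hat x$, uniformly in $d$.

The law of $\hat x$ given $\mathcal G_{j-3}$ tends to the uniform law, uniformly
in $X_{j-3}$. To see this, condition on $Z_{j-3}$, which we may assume has
modulus at least $1/2$. The nonzero Fourier coefficients of $\hat x$ are then
oscillatory integrals over a circle of radius at least $1/(2h)$. They tend to
zero, by van der Corput's lemma and approximation of $\rho$ by step functions.

Averaging the indicator in (\ref{chord}) over a uniform $\hat x$ gives
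$\chi(e^{i\varphi}(d+it))$. Both this and $\rho(\varphi)\rho(\varphi+\pi)$ are
unchanged by $\varphi\to\varphi+\pi$, so the term containing the factor
$e^{i\varphi}$ vanishes. Finally,
$|Z|^2=n^{-2}\sum_{l,l'}\cos(\vartheta_l-\vartheta_{l'})$, and each turn has
variance $\theta^{*2}/3$. Donsker's theorem shows that $dh/g$ converges in law to
$W$, which has no atom at zero. Passing to subsequences on which $g/h$ converges
in $[0,\infty]$ yields (\ref{echo}), with $F$ as in (\ref{F}).
\end{proof}

\section{Optimization of the interval}\label{G}

Finally we prove Theorem~\ref{t3}. This requires an upper bound on the speed that
remains valid near the thresholds. For $v\ge0$ and $N\ge1$, put
\[
e_N=\sup_x\EE_x\max_{j\le N}|X_j-x-jv|,\qquad
\varpi_N=\inf_x\PP_x(\re X_j\ge\re x\text{ for all }j\le N).
\]
We claim that if $h\le1$, then
\begin{equation}\label{rec}
v^+\le v+\frac{e_N+2}{N\varpi_N}.
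\end{equation}
Start a trial at a record. End it after $N$ runs, or earlier if the agent falls
to the left of its starting point. Start the next trial at the first record at or
after the end. A trial reads only cues that were unread when it began, so its
conditional law is that of a walk in a new environment.

The duration $\tau$ of a trial has conditional mean at least $N\varpi_N$. Between
the starts of successive trials, the running maximum of $\re X$ grows by at most
$v\tau$ plus a bounded term of conditional mean at most $e_N+2$. If there are
only finitely many trials, that maximum is bounded. Otherwise the law of large
numbers for martingales bounds $\limsup\re X_j/j$ by the right side of
(\ref{rec}). Fatou's lemma proves the claim.

Under (\ref{reg}), take $v=v_0$ and $N=\lceil h^{-3}\rceil$. By (\ref{bad}) and
Lemma~\ref{exp}, $e_N=o(g+h)N$. For a fixed $j_0$, each of the first $j_0$ runs
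advances by at least $1/2$ with probability at least $c^{j_0}$. Suppose that no
bad point lies within distance $N$. For large $j_0$, (\ref{drift}) shows that the
agent then falls back by $j_0/2$ before time $N$ with probability at most $1/2$.
So $\varpi_N\ge c$, and
\begin{equation}\label{up}
v^+\le v_0+o(g+h),
\end{equation}
with no further condition on $\Gamma$ or on $n\theta^*-\gamma_c$.

Now assume the hypotheses of Theorem~\ref{t3}. Since $F$ is bounded, continuous
and positive at zero,
\begin{equation}\label{asy}
f(\gamma)\asymp\gamma+\frac{K+\xi}\gamma,\qquad
\theta^*f(n\theta^*)=\frac g{12}+hF\!\left(\frac gh\right)+\frac Kn
\asymp g+h+\frac Kn .
\end{equation}
Hence $f^*\asymp\sqrt{1+K+\xi}$. Every $\gamma\ge\gamma_c$ with
$f(\gamma)\le2f^*$ is of this same order.

For the lower bound in (\ref{opt}), take a minimizer $\gamma$ and put
$n=\lceil(\gamma+\kappa)/\theta^*\rceil$. Then $g\to0$ and $h\le Cg$, so
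$\Gamma\to0$. Theorem~\ref{t2}(ii) gives
$V^-=\mu[1-(1+o(1))\theta^*f(n\theta^*)]$. Now let $\kappa\to0$. Since $F$ is
continuous on $[0,\infty]$ and $\xi/\gamma\le Cf^*$, the ratio
$f(n\theta^*)/f^*$ becomes arbitrarily close to one.

For the upper bound, take any sequence of intervals $n$ and pass to a
subsequence. If $n\theta^*<\gamma_c$, then $V^+=0$ by Theorem~\ref{t1}. Otherwise
$h\to0$ and $K/n\to0$, and there are four cases.

If $g\to\infty$, then $v^+\le\bar Z\to0$.

If $g$ has a finite positive limit, then $\bar Z$ has a limit in $(0,1)$. Apply
Lemma~\ref{run}(a) to the last $\lceil g'/\theta^{*2}\rceil$ steps of a run, with
$g'$ small and fixed, and then let $g'\to0$. This shows that the largest
probability of landing in a given cell tends to zero. So for fixed $N$, the walk
agrees with a sum of independent increments of mean $\mu\bar Z$, with probability
tending to one. With $v=\mu\bar Z$ we obtain $e_N\le C\sqrt N+o(1)$ and
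$\varpi_N\ge c-o(1)$. Letting $N\to\infty$ in (\ref{rec}) gives
$\limsup v^+<\mu$.

If $g\to0$ and $g<h^{8/5}$, then $\Gamma\to\infty$, and $v^+\to0$ by
Theorem~\ref{t2}(i).

In the remaining case (\ref{reg}) holds. Then (\ref{up}) and (\ref{asy}) give
\[
V^+\le\mu\left[1-(1+o(1))\,\theta^*f(n\theta^*)\right],\qquad
n\theta^*\ge\gamma_c .
\]
Only this last case allows $V^+\to\mu$. This proves (\ref{opt}) and the
assertions about $n^{opt}$.

\end{document}
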